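\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\EE}{\mathscr E}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathscr K}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\Be}{\mathrm{Beta}}

\title{\bf Two-Sided Bounds on the Rate Functions of Weighted Super Poincar\'e Inequalities for the Infinite-Dimensional Dirichlet Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two types of Dirichlet forms with weights $\ga_i\ge1$ for the infinite-dimensional Dirichlet distribution with summable parameters $(\al_i)_{i\ge1}$ and $\al_\infty>0$. Each form satisfies the super Poincar\'e inequality if and only if $\ga_i\to\infty$. In that case we bound the optimal rate functions from both sides in terms of
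$$\Psi(\la)=\sup\Big\{\prod_i(1+k_i/\al_i):\ k_i\in\mathbb Z_+,\ \sum_i\ga_ik_i\le\la\Big\}.$$
For the first type, every $\ve\in(0,1)$ and small $r$, the rate lies between $\Psi(\frac{1-\ve}{\al_\infty r})^{1-\ve}$ and $\Psi(\frac1{\al_\infty r})^{1+\ve}$. For the second type and small $r$, its logarithm lies between constant multiples of $\log\Psi(c/\sqrt r)$ and $\log\Psi(C/\sqrt r)$. We also characterize the weights for which the log-Sobolev inequality holds.
\end{abstract}

\section{Introduction}

For $a_1,\dots,a_{n+1}>0$, write $D(a_1,\dots,a_{n+1})$ for the Dirichlet distribution on $\Delta^{(n)}=\{x\in[0,1]^n:|x|_1\le1\}$. Its density is proportional to $(1-|x|_1)^{a_{n+1}-1}\prod_{i\le n}x_i^{a_i-1}$. Fix $\al_\infty>0$ and a positive summable sequence $(\al_i)_{i\ge1}$. The infinite-dimensional Dirichlet distribution $\mu=\mu^{(\infty)}_{\al,\al_\infty}$ of \cite{FMW} is the probability measure on $\Delta^{(\infty)}=\{x\in[0,1]^{\mathbb N}:|x|_1\le1\}$ under which, for every $n$,
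$$\Big(x_1,\dots,x_n,\sum_{i>n}x_i\Big)\quad\text{has law}\quad D\Big(\al_1,\dots,\al_n,\sum_{i>n}\al_i,\al_\infty\Big).$$
We put
$$x_0=1-|x|_1,\qquad\al_0=\al_\infty,\qquad\theta=\sum_{i\ge0}\al_i.$$
Let $\mathcal FC^1$ be the class of $C^1$ functions of finitely many of $x_1,x_2,\dots$. Given weights $\ga_i\ge1$, $i\ge1$, we consider two forms on $\mathcal FC^1$.
\begin{enumerate}
\item[(1)] The first type, which comes from the multivariate Dirichlet diffusion:
$$\EE_1(f)=\sum_{i\ge1}\ga_i\,\mu\big(x_0x_i(\partial_if)^2\big).$$
\item[(2)] The second type, which comes from the Fleming--Viot process:
$$\EE_2(f)=\mu(V(f)),\qquad V(f)=\sum_{i,j\ge1}\ga_i\ga_jx_i(\delta_{ij}-x_j)\,\partial_if\,\partial_jf.$$
\end{enumerate}
For $j=1,2$ and $r>0$, let $\beta_j(r)\in[1,\infty]$ be the smallest constant such that
\begin{equation}\label{SP}
\mu(f^2)\le r\EE_j(f)+\beta_j(r)\mu(|f|)^2,\qquad f\in\mathcal FC^1.
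\end{equation}
The super Poincar\'e inequality of Wang \cite{W00} holds if $\beta_j(r)<\infty$ for all $r>0$.

For $\ga_i\equiv1$, sharp Poincar\'e inequalities are due to Feng, Miclo and Wang \cite{FMW} for the first type and to Stannat \cite{S} for the second. Stannat also showed that the log-Sobolev inequality fails when there are infinitely many types. Wang and Zhang \cite{WZ} proved Nash inequalities in finite dimensions, and noted that neither unweighted form satisfies the super Poincar\'e inequality in infinite dimensions. Super Poincar\'e inequalities for GEM processes, whose forms have a product structure, were obtained by Feng and Wang \cite{FW}.

The closest work to ours is that of Zhang \cite{Z}, who introduced the weights. Theorem 3.1 there states that
\begin{equation}\label{old}
\beta_1(r)\le c_n(r/3)^{-[\sum_{i\le n}1\vee(2\al_i)+(\al_\infty-1)^+]},
\end{equation}
where $n$ is the first integer with $r(\al_\infty+\sum_{i\le n}\al_i)\inf_{i>n}\ga_i\ge1$. Theorem 4.1 there gives a similar bound for the larger form in which $V(f)$ is multiplied by $(1-\sum_{i>n}x_i)^{-1}$. The constants $c_n$ are not estimated, and $n$ grows as $r\downarrow0$. Thus these bounds assert that the rate is finite, but do not control its growth. We know of no later estimate of this growth.

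We show that both rates are governed by one explicit function. Let $\K$ be the set of finitely supported sequences $k=(k_i)_{i\ge1}$ of nonnegative integers. Write $I(k)=\{i:k_i\ge1\}$, $|k|=\sum_ik_i$ and $\ga\cdot k=\sum_i\ga_ik_i$, and set
$$w(k)=\prod_{i\ge1}\Big(1+\frac{k_i}{\al_i}\Big),\qquad\Psi(\la)=\sup\{w(k):k\in\K,\ \ga\cdot k\le\la\}.$$
For either form, the super Poincar\'e inequality holds exactly when $\ga_i\to\infty$. In that case, for $r\in(0,1]$,
\begin{align*}
cr\,\Psi(c/r)&\le\beta_1(r)\le Cr^{-5\theta-3}\,\Psi\big(1/(\al_\infty r)\big),\\
c\,\Psi(c/\sqrt r)&\le\beta_2(r)\le Cr^{-5\theta-3}\,\Psi(C/\sqrt r)^2.
\end{align*}
No monotonicity or regularity of $\al$ or $\ga$ is assumed. The powers of $r$ are negligible on the logarithmic scale. For the first type we also prove a lower bound which matches the constant $1/\al_\infty$. For instance, if $\al_i=i^{-a}$ and $\ga_i=i^b$ with $a>1$ and $b>0$, then
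\begin{equation}\label{ex}
\log\beta_1(r)\sim\frac a{b+1}\Big(\frac{b+1}{\al_\infty r}\Big)^{1/(b+1)}\log\frac1r,\qquad r\downarrow0.
\end{equation}
In this example the logarithm of the explicit factor in \eqref{old} has the larger order $r^{-1/b}\log(1/r)$. For the second type we do not identify the leading constant.

Section 2 proves two estimates for the orthogonal polynomials of $\mu$, both independent of the dimension. Sections 3 and 4 treat the first and the second type. The upper bounds use Nash's splitting into low and high frequencies. Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $\al_0$ and $\theta$ and may change from line to line.

\section{Properties of the Dirichlet distribution}

We begin with three elementary facts. First,
\begin{equation}\label{w}
\prod_{i\in I(k)}\frac{k_i}{\al_i}\le w(k)\le e^\theta\prod_{i\in I(k)}\frac{k_i}{\al_i}.
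\end{equation}
Second, since $\al_i\to0$, we have $\Psi(\la)<\infty$ if and only if $\{i:\ga_i\le\la\}$ is finite. Third, taking $k_i=\lfloor\la/(m\ga_i)\rfloor$ for $i\le m$, with $m$ arbitrary, shows that
\begin{equation}\label{super}
\lim_{\la\to\infty}\frac{\log\Psi(\la)}{\log\la}=\infty.
\end{equation}

Next we recall the Jacobi basis obtained by Koornwinder's construction, in the probabilistic form of Griffiths and Span\`o \cite[Section 3]{GS}. For $i\ge1$ let
$$\theta_i=\al_0+\sum_{j\ge i}\al_j,\qquad T_i=1-\sum_{1\le j<i}x_j,\qquad u_i=x_i/T_i.$$
Then $T_i=\prod_{j<i}(1-u_j)$, and the $u_i$ are independent with laws $\Be(\al_i,\theta_{i+1})$. Let $q_j=q_j^{a,b}$, $j\ge0$, be the orthonormal polynomials of $\nu=\Be(a,b)$, with $q_0=1$. By the Jacobi differential equation,
\begin{equation}\label{jac}
\int_0^1u(1-u)\Big(\sum_jc_jq_j'\Big)^2d\nu=\sum_j\ell_jc_j^2,\qquad\ell_j=j(j+a+b-1).
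\end{equation}
With $(a)_n=\Gamma(a+n)/\Gamma(a)$ and $N_i=N_i(k)=\sum_{j\ge i}k_j$, define
$$\phi_i^{j,N}(u)=\Big(\frac{(\theta_i)_{2N}}{(\theta_{i+1})_{2N}}\Big)^{1/2}(1-u)^Nq_j^{\al_i,\theta_{i+1}+2N}(u),\qquad P_k=\prod_{i\ge1}\phi_i^{k_i,N_{i+1}}(u_i).$$
Multiplication by $(\phi_i^{0,N})^2$ turns $\Be(\al_i,\theta_{i+1})$ into $\Be(\al_i,\theta_{i+1}+2N)$. Hence the $P_k$ are orthonormal: for two different indices, integrate the variable at the last place where they differ. Since $\prod_i(1-u_i)^{N_{i+1}}=\prod_iT_i^{k_i}$, each $P_k$ is a polynomial in $x$ of degree at most $|k|$. Counting dimensions, the $P_k$ with $I(k)\subset\{1,\dots,m\}$ and $|k|\le d$ form a basis of the polynomials in $x_1,\dots,x_m$ of degree at most $d$.

Polynomials are dense in $C^1(\Delta^{(m)})$, so it suffices to prove \eqref{SP} for them. For a polynomial $f$, write $\hat f_k=\mu(fP_k)$. For a tail $l=(k_j)_{j\ge i}$, put $P_l^{(i)}=\prod_{j\ge i}\phi_j^{k_j,N_{j+1}}(u_j)$. Grouping terms and using the same orthogonality argument, we get
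\begin{equation}\label{tail}
f=\sum_lf_l^{(i)}(u_1,\dots,u_{i-1})P_l^{(i)},\qquad\mu\big((f_l^{(i)})^2\big)=\sum_{k:\,(k_j)_{j\ge i}=l}\hat f_k^2.
\end{equation}

In \cite{Z}, the Poincar\'e inequality of \cite{FMW} is applied to one tail of the coordinates. In the next proposition we use all tails and all degrees.

\begin{prp}\label{spec}
If $0\le g_1\le g_2\le\cdots$, then every polynomial $f$ satisfies
$$\sum_{i\ge1}g_i\,\mu\big(x_0x_i(\partial_if)^2\big)\ge\al_0\sum_{k\in\K}(g\cdot k)\hat f_k^2.$$
\end{prp}

\begin{proof}
We use the following result of \cite{FMW} (Lemma 3.1 and the proof of Theorem 2.1 in the arXiv version). Let $N\ge2$, and let $\mathscr Q_d$ be the space of polynomials of degree at most $d$ which are orthogonal, under $D(a_1,\dots,a_{N+1})$, to all polynomials of lower degree. Then the generator $L$ of the unweighted first type form on $\Delta^{(N)}$ preserves $\mathscr Q_d$, and $-L\ge d\,a_{N+1}$ on $\mathscr Q_d$.

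If $f$ depends on $x_1,\dots,x_m$, apply this to the law of $(x_1,\dots,x_m,\sum_{i>m}x_i)$. Each $P_k$ occurring in $f$ belongs to the analogous Jacobi basis of this law, so $P_k\in\mathscr Q_{|k|}$. This proves the case $g_i\equiv1$.

Given $u_1,\dots,u_{n-1}$, the sequence $(x_i/T_n)_{i\ge n}$ has the Dirichlet distribution with parameters $(\al_i)_{i\ge n}$ and $\al_0$, and its Jacobi basis is $(P_l^{(n)})$. The expression $x_0x_i(\partial_if)^2$ is invariant under this rescaling. The case already proved and \eqref{tail} therefore give
$$\sum_{i\ge n}\mu\big(x_0x_i(\partial_if)^2\big)\ge\al_0\sum_kN_n(k)\hat f_k^2.$$
Multiply by $g_n-g_{n-1}$, where $g_0=0$, and sum over $n$.
\end{proof}

The second estimate rests on a bound for the one-dimensional Green function. Its right side is close to $1$ for small $a$, which allows us to multiply arbitrarily many such bounds.

\begin{lem}\label{green}
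For $a,b>0$ and $u\in(0,1)$,
$$(1-u)^{b+1}\Big(1+ab\sum_{j\ge1}\frac{q_j^{a,b}(u)^2}{\ell_j}\Big)\le1+au^{-a}.$$
\end{lem}

\begin{proof}
Let $F$ be the distribution function of $\nu=\Be(a,b)$, and let $Z=\mathrm B(a,b)$ be its normalizing constant. For any polynomial $q$,
$$q(u)-\nu(q)=\int_0^uFq'\,ds-\int_u^1(1-F)q'\,ds.$$
Take $q=\sum_{j=1}^Jq_j(u)q_j/\ell_j$, apply the Cauchy--Schwarz inequality and \eqref{jac}, and let $J\to\infty$. This gives
$$\sum_{j\ge1}\frac{q_j(u)^2}{\ell_j}\le\int_0^u\frac{ZF(s)^2}{s^a(1-s)^b}\,ds+\int_u^1\frac{Z(1-F(s))^2}{s^a(1-s)^b}\,ds=:J_1+J_2.$$
For $s\le u$ we have $ZF(s)^2\le ZF(s)\le s^a/(a(1-u))$. Hence
$$abJ_1\le\frac b{1-u}\int_0^u(1-s)^{-b-1}ds=\frac{(1-u)^{-b}-1}{1-u},$$
and so $(1-u)^{b+1}(1+abJ_1)\le1$. Next,
$$\frac{Z(1-F(s))}{(1-s)^b}=\int_0^1\big(s+(1-s)v\big)^{a-1}(1-v)^{b-1}dv\le\mathrm B(a\wedge1,b)\le\frac{a+b}{ab}.$$
For $a<1$, the last step follows from $\mathrm B(a,b)=\frac{a+b}a\mathrm B(a+1,b)$. Since $\int_0^1(1-F)\,ds=a/(a+b)$, we obtain $abJ_2\le au^{-a}$.
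\end{proof}

We now prove a Nikolskii type inequality. For product measures, inequalities of this kind on general index sets are studied in \cite{M}.

\begin{prp}\label{nik}
Let $d\ge1$ be an integer and let $\Lambda$ be a nonempty finite subset of $\{k\in\K:|k|\le d\}$. Then every polynomial $f$ satisfies
$$\sum_{k\in\Lambda}\hat f_k^2\le Cd^{5\theta+3}\max_{k\in\Lambda}w(k)\ \mu(|f|)^2.$$
\end{prp}

\begin{proof}
By Minkowski's inequality, the left side is at most $\mu(|f|)^2\sup_x\sum_{k\in\Lambda}P_k(x)^2$. So it suffices to show that
$$H:=\sum_{k\in\Lambda}P_k^2/w(k)\le Cd^{5\theta+3}.$$
For some $m$, $H$ is a nonnegative polynomial of degree at most $2d$ on $\Delta^{(m)}$. Let $x^*$ be a maximum point and let $\bar x=(\al_i/\theta)_{i\le m}$. Markov's inequality states that $\|p'\|_\infty\le2n^2\|p\|_\infty$ on $[0,1]$ for polynomials $p$ of degree at most $n$. Applied to $t\mapsto H((1-t)x^*+t\bar x)$, it gives
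$$\max H\le2H(x),\qquad\text{where }x=(1-\tau)x^*+\tau\bar x,\quad\tau=\frac1{16d^2}.$$
At this point, $u_i\ge x_i\ge\tau\al_i/\theta$ and $\prod_{i\le m}(1-u_i)=T_{m+1}\ge\tau\al_0/\theta$.

For $|k|\le d$ put $b_i=\theta_{i+1}+2N_{i+1}$, $i\ge0$. For $i\ge1$ put
$$\omega_i(k)=1\ \text{ if }k_i=0,\qquad\omega_i(k)=\frac{\al_ib_i}{k_i(k_i+\al_i+b_i-1)}\ \text{ if }k_i\ge1.$$
For fixed $(k_j)_{j>i}$, Lemma \ref{green} gives
$$\sum_{k_i}\omega_i(k)\,\phi_i^{k_i,N_{i+1}}(u_i)^2\le\frac{(\theta_i)_{2d}}{(\theta_{i+1})_{2d}}(1-u_i)^{-\theta-1}\big(1+\al_iu_i^{-\al_i}\big).$$
The right side does not depend on $k$. Also $1+\al_iu_i^{-\al_i}\le\tau^{-\al_i}\exp(\al_ie^\theta)$, because $(\theta/\al_i)^{\al_i}\le e^\theta$. Summing successively over $k_1,k_2,\dots,k_m$, we find
$$\sum_{k\in\Lambda}P_k(x)^2\prod_{i\le m}\omega_i(k)\le C\frac{(\theta)_{2d}}{(\al_0)_{2d}}\,\tau^{-\theta-1}\tau^{-\theta}\le Cd^{5\theta+2}.$$
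Finally, $b_{i-1}=b_i+\al_i+2k_i$, so
$$\prod_{i\le m}\frac1{\omega_i(k)}\le w(k)\prod_{i\le m}\frac{b_{i-1}}{b_i}\le\frac{\theta+2d}{\al_0}\,w(k).$$
The last two displays give $H(x)\le Cd^{5\theta+3}$.
\end{proof}

\section{The rate function for the first type Dirichlet form}

The two propositions give an upper bound on $\beta_1$, which we match with explicit test functions.

\begin{thm}\label{T1}
Let $\ga_i\ge1$, $i\ge1$.
\begin{enumerate}
\item[(1)] For all $r>0$,
$$\beta_1(r)\le C(1+r^{-1})^{5\theta+3}\,\Psi\Big(\frac1{\al_\infty r}\Big).$$
\item[(2)] There is $c>0$, depending only on $\al_\infty,\theta,\al_1,\ga_1$, such that $\beta_1(r)\ge cr\,\Psi(c/r)$ for $r\in(0,1]$.
\item[(3)] If $\ga_i\to\infty$, then for every $\ve\in(0,1)$ and all sufficiently small $r$,
$$\Psi\Big(\frac{1-\ve}{\al_\infty r}\Big)^{1-\ve}\le\beta_1(r)\le\Psi\Big(\frac1{\al_\infty r}\Big)^{1+\ve}.$$
\item[(4)] Let $r_*=(\al_\infty\liminf_i\ga_i)^{-1}$. Then $\beta_1(r)<\infty$ for $r>r_*$, and $\beta_1(r)=\infty$ for $r<r_*$. In particular, the super Poincar\'e inequality holds if and only if $\ga_i\to\infty$.
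\end{enumerate}
\end{thm}

Part (4) also shows that the range of $r$ in \eqref{old} needs a correction for bounded weights. When $\ga_i\equiv1$, the integer $n$ in \eqref{old} exists for every $r>1/\theta$, whereas $\beta_1(r)=\infty$ for $r<1/\al_\infty$.

To construct the test functions, let $Y_i$ have the Gamma density $y^{\al_i-1}e^{-y}/\Gamma(\al_i)$. For a nonnegative $h_i\in C^1([0,\infty))$ with $\E h_i(Y_i)^2=1$, set
$$A_i=\E[Y_ih_i'(Y_i)^2],\qquad M_i=\E[Y_ih_i(Y_i)^2],\qquad R_i=\big(\E[h_i(Y_i)e^{Y_i/2}]\big)^2.$$
We use two choices. For $h_i(y)=y/\sqrt{\al_i(1+\al_i)}$, direct calculation gives
\begin{equation}\label{lin}
A_i\le1,\qquad M_i=2+\al_i,\qquad R_i\le4^{1+\al_i}\al_i.
\end{equation}
Next fix a nonnegative, nonzero $\zeta\in C_c^1((0,1))$. For $t\ge1$, let $h_i(y)$ be proportional to $\zeta(y-t)e^{y/2}$. Then, for some $K=K(\theta)\ge1$,
\begin{equation}\label{bump}
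A_i\le Kt,\qquad M_i\le2t,\qquad R_i\le\frac{2\al_i}t(2t)^{\al_i}.
\end{equation}
Indeed, $y^{\al_i-1}$ varies by a factor at most $2^{\theta+1}$ on $[t,t+1]$, which gives the first bound. The last follows from $R_i\le\E[e^{Y_i};\,t\le Y_i\le t+1]$ and $1/\Gamma(\al_i)\le2\al_i$.

\begin{lem}\label{test}
Let $I\subset\{2,3,\dots\}$ be finite, and let $h_i$, $i\in I$, be as above. Suppose that $\eta\in(0,\frac12]$, $D\ge2$ and $\theta+\sum_{i\in I}M_i\le\eta D$. Then the function
$$f(x)=x_1e^{-D(1-x_1)/2}\prod_{i\in I}h_i(Dx_i)$$
satisfies $\mu(f^2)>0$ and
$$\frac{\EE_1(f)}{\mu(f^2)}\le\frac{\al_0(\ga_1D+\sum_{i\in I}\ga_iA_i)}{(1-\eta)^{1+\al_1}},\qquad\frac{\mu(f)^2}{\mu(f^2)}\le CD^{\al_1-\theta}\prod_{i\in I}R_i.$$
\end{lem}

\begin{proof}
Merge the coordinates outside $I\cup\{0,1\}$ into one coordinate $x_*$, with parameter $\al_*$. Put $J=I\cup\{0,*\}$. Let $Y_j$, $j\in J$, be independent Gamma variables with parameters $\al_j$, and let $S=\sum_{j\in J}Y_j$. Substitute $x_j=y_j/D$ in the Dirichlet density. For any nonnegative function $F$ of $(x_j)_{j\in J}$, we get
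$$\mu(F)=\kappa\,\E\big[F(Y/D)(1-S/D)^{\al_1-1}e^S;\ S<D\big],\qquad\kappa=\frac{\Gamma(\theta)}{\Gamma(\al_1)}D^{\al_1-\theta},$$
where $x_1$ becomes $1-S/D$. Jensen's inequality, under the probability density $\prod_{i\in I}h_i(Y_i)^2$, yields
$$\mu(f^2)=\kappa\,\E\Big[(1-S/D)_+^{1+\al_1}\prod_{i\in I}h_i(Y_i)^2\Big]\ge\kappa(1-\eta)^{1+\al_1}.$$
Using $x_1\le1$ and $1+Dx_1/2\le D$, the same formula gives, for $i\in I$,
$$\mu\big(x_0x_i(\partial_if)^2\big)\le\kappa\al_0A_i,\qquad\mu\big(x_0x_1(\partial_1f)^2\big)\le\kappa\al_0D,\qquad\mu(f)\le\kappa2^\theta\prod_{j\in I}\sqrt{R_j}.$$
Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(1) Put $\la=1/(\al_0r)$. We may assume $\Psi(\la)<\infty$, so that only finitely many $\ga_i$ are at most $\la$. After relabelling the coordinates, $g_i=\ga_i\wedge\la$ is nondecreasing. The set $\Lambda=\{k:g\cdot k<\la\}$ is finite, and $|k|\le\ga\cdot k<\la$ on it. By Proposition \ref{spec},
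$$\mu(f^2)\le r\EE_1(f)+\sum_{k\in\Lambda}\hat f_k^2.$$
Now apply Proposition \ref{nik} with $d=\lceil\la\rceil$.

(2) Here constants may also depend on $\al_1$ and $\ga_1$. Let $\la\ge1$ and $\ga\cdot k\le\la$. Apply Lemma \ref{test} with $I=I(k)\setminus\{1\}$, $\eta=\frac12$, $D=2(\theta+4)\la$, and the functions in \eqref{bump} with $t=2k_i$. Then $R_i\le D^{\al_i}\al_i/k_i$. By \eqref{w} and $k_1\le\la$,
$$\EE_1(f)\le C_1\la\,\mu(f^2),\qquad\mu(f)^2\le\frac{C\la}{w(k)}\,\mu(f^2).$$
Inserting $f$ in \eqref{SP} with $r=1/(2C_1\la)$ gives $\beta_1(r)\ge w(k)/(2C\la)$. Taking the supremum over $k$ proves the claim for $r\le1/(2C_1)$. For the remaining $r$ it follows, with $c$ small, from $\beta_1\ge1$ and $\Psi=1$ on $(0,1)$.

(3) The upper bound follows from (1) and \eqref{super}. For the lower bound, choose $\eta\in(0,\ve/2)$ with $(1+\ga_1\eta)(1-\eta)^{-1-\al_1}\le1+\ve$. Then choose $n\ge1$ such that
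$$\ga_i\ge6\eta^{-2}\quad\text{and}\quad\al_i^{-\eta}\ge16K\qquad\text{for }i>n.$$
In particular $\al_i\le1$ for $i>n$. Let $\la=(1-\ve)/(\al_0r)$, $D=\eta\la$, $\ga\cdot k\le\la$ and $I=\{i\in I(k):i>n\}$. For $i\in I$, use \eqref{lin} if $k_i\le K$, and \eqref{bump} with $t=k_i/K$ otherwise. Since $k_i\le D$, in both cases
$$A_i\le k_i,\qquad M_i\le3k_i,\qquad R_i\le16K\,k_i^{\al_i}\frac{\al_i}{k_i}\le D^{\al_i}\Big(\frac{\al_i}{k_i}\Big)^{1-\eta}.$$
Thus $\sum_{i\in I}M_i\le\eta D/2$, and Lemma \ref{test} applies for small $r$, uniformly in $k$. It gives
$$r\EE_1(f)\le(1-\ve^2)\mu(f^2),\qquad\mu(f)^2\le C'\la^nw(k)^{\eta-1}\mu(f^2),$$
with $C'$ independent of $r$ and $k$. The factor $\la^n$ accounts for the coordinates $i\le n$. Hence $\beta_1(r)\ge\ve^2\Psi(\la)^{1-\eta}/(C'\la^n)$, and \eqref{super} gives the claim.

(4) If $r>r_*$, then $\Psi(1/(\al_0r))<\infty$ and (1) applies. On the other hand, $f=x_i$ gives
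$$\beta_1(r)\ge\frac\theta{\theta+1}\cdot\frac{1+\al_i-r\al_0\ga_i}{\al_i}.$$
If $r<r_*$, the right side tends to infinity along a subsequence.
\end{proof}

\begin{cor}\label{C1}
Suppose that $\ga_i\to\infty$.
\begin{enumerate}
\item[(1)] If $\log\Psi$ is regularly varying at infinity, then $\log\beta_1(r)\sim\log\Psi(1/(\al_\infty r))$ as $r\downarrow0$.
\item[(2)] If $\ga_i\le A^i$ for some $A\ge2$ and all $i$, then $\Psi(c/r)\le\beta_1(r)\le\Psi(C/r)$ for small $r$, with $c,C>0$ depending on $\al$ and $\ga$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (1) follows from Theorem \ref{T1}(3). For (2), let $\la\ge1$ and $s=\lfloor\log_A\la\rfloor$, so that $\sum_{i\le s}\ga_i\le2\la$. For an integer $M\ge1$, replace $k_i$ by $M(k_i+1)$ for $i\le s$. This multiplies each of the first $s$ factors of $w(k)$ by at least $M/(1+\al_i)$. Therefore
$$\Psi(3M\la)\ge e^{-\theta}M^{-1}\la^{\log_AM}\,\Psi(\la).$$
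For large $M$, this absorbs the constants and powers of $r$ in Theorem \ref{T1}(1) and (2).
\end{proof}

\begin{exa}\label{E}
Let $\al_i=i^{-a}$ and $\ga_i=i^b$, with $a>1$ and $b>0$. Put $S=((b+1)\la)^{1/(b+1)}$. We claim that $\log\Psi(\la)=aS\log S+O(S)$ as $\la\to\infty$. For the lower bound, take $k_i=1$ for $i\le\lfloor S\rfloor-1$ and $k_i=0$ otherwise. For the upper bound, let $\ga\cdot k\le\la$ and $y_i=k_i(i/S)^b$. Then $\#I(k)\le S$ and $\sum_iy_i\le S$. For $i\in I(k)$,
$$\log(k_ii^a)=a\log S+\log y_i+(a-b)\log\frac iS\le a\log S+\Big(1+\frac ab\Big)y_i+b\log^+\frac Si.$$
Sum over $i$, and use \eqref{w} and $\sum_i\log^+(S/i)\le S$. This proves the claim, and Corollary \ref{C1}(1) gives \eqref{ex}.
\end{exa}

\section{The rate function for the second type Dirichlet form}

With $\bar v=\sum_{i\ge1}x_i\ga_i\partial_if$, we have
\begin{equation}\label{var}
V(f)=\sum_{i\ge1}\ga_i^2x_i(\partial_if)^2-\bar v^2=\sum_{i\ge1}x_i(\ga_i\partial_if-\bar v)^2+x_0\bar v^2.
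\end{equation}
As in \cite[Section 3]{WZ}, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{comp}
\sum_{i\ge1}\ga_i^2x_0x_i(\partial_if)^2\le V(f)\le\sum_{i\ge1}\ga_i^2x_i(\partial_if)^2.
\end{equation}
So Theorem \ref{T1} with the weights $\ga_i^2$ already bounds $\beta_2$. In Example \ref{E} it gives $\log\beta_2(r)=O(r^{-1/(2b+1)}\log\frac1r)$. The next theorem shows that the true order is $r^{-1/(2b+2)}\log\frac1r$.

\begin{thm}\label{T2}
Let $\ga_i\ge1$, $i\ge1$.
\begin{enumerate}
\item[(1)] For all $r>0$, $\beta_2(r)\ge c\,\Psi(c/\sqrt r)$.
\item[(2)] If $\ga_i\to\infty$, then $\beta_2(r)\le Cr^{-5\theta-3}\,\Psi(C/\sqrt r)^2$ for $r\in(0,1]$.
\end{enumerate}
In particular, the super Poincar\'e inequality holds if and only if $\ga_i\to\infty$.
\end{thm}

The main step is a Hardy type bound on the total weight of the coordinates which are not very small. We prove it by the usual method of integrating by parts along a vector field. The field must satisfy two linear constraints: one keeps $x_0$ fixed, and the other allows us to bound the derivative along the field by $V(f)$. The following lemma imposes both with only a small change of the divergence.

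\begin{lem}\label{proj}
For $1\le i\le n$, let $L_i>0$ and let $\xi_i\in C^\infty((0,\infty))$ satisfy $|\xi_i(t)|\vee|t\xi_i'(t)|\le L_i/2$. Write $\xi_i=\xi_i(x_i)$. There are smooth functions $\eta_i$ on $(0,\infty)^n$ with $|\eta_i|\le L_i$ such that
\begin{gather}
\sum_ix_i(\xi_i-\eta_i)=\sum_i\ga_ix_i(\xi_i-\eta_i)=0,\label{pa}\\
\sum_ix_i(\xi_i-\eta_i)^2\le4\sum_ix_i\xi_i^2,\qquad\sum_i\frac{|x_i\partial_i\eta_i|}{L_i}\le4.\label{pb}
\end{gather}
\end{lem}

\begin{proof}
Let $v_i=(1,\ga_i)^T\in\mathbb R^2$, or $v_i=1\in\mathbb R$ if $\ga_1=\dots=\ga_n$. With $h_i=\langle v_i,y\rangle$, the function
$$y\longmapsto\sum_ix_i\big(L_i^2\log\cosh(h_i/L_i)-\xi_ih_i\big)$$
tends to infinity with $|y|$. Its Hessian $H=\sum_ix_is_iv_iv_i^T$, where $s_i=\cosh^{-2}(h_i/L_i)$, is positive definite. So it has a unique minimizer $y(x)$, which is smooth by the implicit function theorem. At this minimizer put $\eta_i=L_i\tanh(h_i/L_i)$. The critical point equation $\sum_ix_i(\xi_i-\eta_i)v_i=0$ is \eqref{pa}.

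Let $\tilde h_i=L_i\operatorname{artanh}(\xi_i/L_i)$, so that $|\tilde h_i|\le2|\xi_i|$. Since $\tanh$ is increasing and $1$-Lipschitz, \eqref{pa} gives
$$\sum_ix_i(\xi_i-\eta_i)^2\le\sum_ix_i(\xi_i-\eta_i)(\tilde h_i-h_i)=\sum_ix_i(\xi_i-\eta_i)\tilde h_i.$$
The first bound in \eqref{pb} follows by the Cauchy--Schwarz inequality.

Differentiating the critical point equation in $x_i$ gives $H\partial_iy=(\xi_i-\eta_i+x_i\xi_i')v_i$. Hence
$$x_i\partial_i\eta_i=\pi_i(\xi_i-\eta_i+x_i\xi_i'),\qquad\pi_i=x_is_i\langle v_i,H^{-1}v_i\rangle\ge0.$$
We have $\sum_i\pi_i=\operatorname{tr}(H^{-1}H)\le2$ and $|\xi_i-\eta_i+x_i\xi_i'|\le2L_i$, which proves the second bound.
\end{proof}

In the next two lemmas, $\ga_i$ is nondecreasing and tends to infinity, $f$ is a polynomial, and $\la\ge1$. Let $n=\#\{i:\ga_i\le\la\}$ and put
$$Q=\la\mu(f^2)+\frac{\EE_2(f)}\la,\qquad p=3+\frac2{\al_0},\qquad\rho_i=\frac{\ga_i}{2\la}\le\frac12,\qquad\delta_i=\rho_i^p\quad(i\le n).$$
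Both lemmas are trivial if $n=0$.

\begin{lem}\label{occ}
Let $W=\sum_{i\le n}\ga_ix_i/(x_i+\delta_ix_0)$. Then $\mu(f^2W)\le CQ$.
\end{lem}

\begin{proof}
(a) Let $t_i=x_i/(x_i+x_0)$ and $U(t)=t(1-t)^{-1/p}$. We first show that
\begin{equation}\label{hardy}
\mu\big(f^2U(t_i)\big)\le C\al_i\mu(f^2)+C\mu\big(x_0x_i(\partial_if)^2\big).
\end{equation}
Given $(x_j)_{j\ne0,i}$, the variable $t=t_i$ has law $\nu=\Be(\al_i,\al_0)$. Moreover $f=g(t)$ for a polynomial $g$, and $x_0x_i(\partial_if)^2=t(1-t)g'(t)^2$. Integrating the derivative of $t^{\al_i}(1-t)^{\al_0-1/p}g^2$ over $[0,1]$, we get
\begin{align*}
(\al_0-1/p)\,\nu(g^2U)&=\al_i\,\nu\big(g^2(1-t)^{1-1/p}\big)+2\nu\big(gg't(1-t)^{1-1/p}\big)\\
&\le\al_i\nu(g^2)+2\sqrt{\nu(g^2U)\,\nu\big(t(1-t)g'^2\big)}.
\end{align*}
Since $1/p\le\al_0/2$, all terms are finite and \eqref{hardy} follows.

(b) Condition on $x_0>0$ and $(x_j)_{j>n}$, and regard them as constants. Then $(x_1,\dots,x_n)$ lies on a simplex $\{\sum_{i\le n}x_i=s\}$, and its law $\pi$ has density proportional to $\prod_ix_i^{\al_i-1}$. Put
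$$m_i=\rho_i\wedge\frac{x_0}{\delta_i}\ge\delta_ix_0,\qquad\xi_i=\log\frac{x_i+\delta_ix_0}{x_i+m_i},\qquad L_i=\frac{4p}{\rho_i}.$$
Then $\ga_iL_i=8p\la$, $|\xi_i|\le2\log(1/\delta_i)\le L_i/2$, and
$$x_i\xi_i'=\frac{x_i}{x_i+\delta_ix_0}-\frac{x_i}{x_i+m_i}\in[0,1].$$
Take $\eta_i$ from Lemma \ref{proj} and let $X=\sum_{i\le n}\ga_ix_i(\xi_i-\eta_i)\partial_i$. By \eqref{pa}, $X$ is tangent to every hyperplane $\sum_{i\le n}x_i=\mathrm{const}$. So its divergence with respect to $\pi$ can be computed in $\mathbb R^n$. By \eqref{pb}, this divergence is bounded and satisfies
\begin{equation}\label{div}
\begin{split}
\operatorname{div}_\pi X&=\sum_{i\le n}\ga_i\big(\al_i(\xi_i-\eta_i)+x_i\xi_i'-x_i\partial_i\eta_i\big)\\
&\ge W-\sum_{i\le n}\frac{\ga_ix_i}{x_i+m_i}-C\la.
\end{split}
\end{equation}
Integration by parts gives $\pi(f^2\operatorname{div}_\pi X)=-2\pi(fXf)$, with no boundary term. To see this, insert the cutoff $\prod_i\chi(x_i/\ve)$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Since the $i$th component of $X$ is $O(x_i)$, the derivative of the cutoff along $X$ stays bounded and tends to zero pointwise as $\ve\downarrow0$.

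Because $\log^2(1+z)\le z$ for $z\ge0$,
$$\sum_{i\le n}x_i\xi_i^2\le\sum_{i\le n}\frac{x_im_i}{x_i+\delta_ix_0}\le\frac W{2\la}.$$
By \eqref{pa}, $Xf=\sum_{i\le n}x_i(\xi_i-\eta_i)(\ga_i\partial_if-\bar v)$. So \eqref{var} and \eqref{pb} give $(Xf)^2\le2WV(f)/\la$, and hence
$$2|fXf|\le\tfrac12f^2W+4V(f)/\la.$$
Combining this with \eqref{div} and removing the conditioning, we obtain
$$\tfrac12\mu(f^2W)\le CQ+\sum_{i\le n}\ga_i\,\mu\Big(\frac{f^2x_i}{x_i+m_i}\Big).$$

(c) Since $\delta t+1-t\ge\delta\vee(1-t)\ge\delta^{1-1/p}(1-t)^{1/p}$ for $\delta,t\in(0,1)$, we have
$$\frac{x_i}{x_i+m_i}\le\frac{x_i}{\rho_i}+\frac{\delta_it_i}{\delta_it_i+1-t_i}\le\frac{x_i}{\rho_i}+\rho_iU(t_i).$$
Now $\sum_{i\le n}\ga_ix_i/\rho_i\le2\la$ and $\ga_i\rho_i=\ga_i^2/(2\la)\le\la$. By \eqref{hardy} and \eqref{comp}, the last sum in (b) is therefore at most $CQ$.
\end{proof}

We next transfer this estimate to the coefficients of $f$. Set
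$$\Lambda_0=\Big\{k\in\K:\sum_i\ga_i^2k_i\le\la^2\Big\},\qquad\sigma(k)=\sum_{i\in I(k)}\ga_i.$$
By Proposition \ref{spec} and \eqref{comp},
\begin{equation}\label{spec2}
\al_0\sum_k\Big(\sum_i\ga_i^2k_i\Big)\hat f_k^2\le\EE_2(f).
\end{equation}

\begin{lem}\label{supp}
We have $\sum_{k\in\Lambda_0}\sigma(k)\hat f_k^2\le C_*Q$, where $C_*$ depends only on $\al_0$ and $\theta$.
\end{lem}

\begin{proof}
Fix $i\le n$, and write $a=\al_i$, $\rho=\rho_i$, $\delta=\delta_i$ and $M=\rho^{-2}$. Let $\nu=\Be(a,b)$ with $\al_0\le b\le\theta+2M$. We claim that every polynomial $q=\sum_jc_jq_j^{a,b}$ satisfies
\begin{equation}\label{one}
\sum_{1\le j\le M}c_j^2\le4\nu(q^21_{(\delta,1]})+C\rho\sum_jjc_j^2+\frac{Ca}\rho\,\nu(q^2).
\end{equation}
Let $g=\sum_{j\le M}c_jq_j$, and let $\bar g$ be its $\nu$-average over $[0,\delta]$. By \eqref{jac}, $\Be(a,1)$ has spectral gap $1+a\ge1$. Since $b\delta\le C$, both $(1-u)^b$ and $(1-u)^{b-1}$ lie between two positive constants on $[0,\delta]$. Rescaling the Poincar\'e inequality of $\Be(a,1)$ to $[0,\delta]$, we get
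$$\nu\big((g-\bar g)^21_{[0,\delta]}\big)\le C\delta\,\nu\big(u(1-u)g'^2\big)\le C\delta M\sum_jjc_j^2\le C\rho\sum_jjc_j^2.$$
Since $\nu$ is stochastically smaller than $\Be(a,\al_0)$,
$$z:=\nu((\delta,1])\le Ca\int_\delta^1u^{-1}(1-u)^{\al_0-1}du\le Ca/\rho.$$
If $z\ge\frac12$, then \eqref{one} is trivial. Otherwise $\bar g^2\le2\nu(g^2)\le2\nu(q^2)$, and
$$\sum_{1\le j\le M}c_j^2\le\nu\big((g-\bar g)^2\big)\le C\rho\sum_jjc_j^2+2\nu(g^21_{(\delta,1]})+4z\,\nu(q^2).$$
Since $g^2\le2q^2+2(q-g)^2$ and $\nu((q-g)^2)\le M^{-1}\sum_jjc_j^2$, this proves \eqref{one}.

For a tail $l=(k_j)_{j>i}$, in the notation of \eqref{tail},
$$f_l^{(i+1)}=\phi_i^{0,|l|}(u_i)\,q(u_i),\qquad q=\sum_jf^{(i)}_{(j,l)}\,q_j^{a,b},\qquad b=\theta_{i+1}+2|l|.$$
For $|l|\le M$, apply \eqref{one} to this $q$. Then integrate in $u_1,\dots,u_{i-1}$ and sum over $l$. Every $k\in\Lambda_0$ has $N_i(k)\le\la^2/\ga_i^2\le M$, so \eqref{tail} gives
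$$\sum_{k\in\Lambda_0:\,k_i\ge1}\hat f_k^2\le4\mu(f^21_{\{u_i>\delta_i\}})+C\rho_i\sum_kk_i\hat f_k^2+\frac{C\al_i}{\rho_i}\,\mu(f^2).$$
Multiply by $\ga_i$ and sum over $i\le n$, noting that $I(k)\subset\{1,\dots,n\}$ for $k\in\Lambda_0$. If $u_i>\delta_i$ then $x_i>\delta_ix_0$, so the first terms contribute at most $8\mu(f^2W)\le CQ$, by Lemma \ref{occ}. The second terms contribute at most $C\EE_2(f)/\la$, by \eqref{spec2}. The third contribute at most $C\la\mu(f^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(1) Let $\la>0$, $\ga\cdot k\le\la$ and $I=I(k)$. With $\zeta$ as in Section 3, put
$$z_i=\frac{\ga_ik_i}{4\la},\qquad d_i=\frac{\ga_i}{8\la},\qquad f=\prod_{i\in I}\zeta\Big(\frac{x_i-z_i}{d_i}\Big).$$
On the support of $f$ we have $z_i\le x_i\le\frac32z_i$ for $i\in I$, so $\sum_{i\in I}x_i\le\frac12$. The density of $(x_i)_{i\in I}$ is
$$\frac{\Gamma(\theta)}{\Gamma(b)}\Big(1-\sum_{i\in I}x_i\Big)^{b-1}\prod_{i\in I}\frac{x_i^{\al_i-1}}{\Gamma(\al_i)},\qquad b=\theta-\sum_{i\in I}\al_i\in[\al_0,\theta].$$
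On this support, the factor before the product lies between $c$ and $C$. By \eqref{comp},
$$\EE_2(f)\le C\sum_{i\in I}\frac{\ga_i^2z_i}{d_i^2}\,\mu(f^2)\le C_2\la^2\mu(f^2).$$
By the Cauchy--Schwarz inequality, $1/\Gamma(\al_i)\le2\al_i$ and \eqref{w},
$$\frac{\mu(f)^2}{\mu(f^2)}\le\mu(f\ne0)\le C\prod_{i\in I}\frac{2\al_id_i}{z_i}=C\prod_{i\in I}\frac{\al_i}{k_i}\le\frac C{w(k)}.$$
Insert $f$ in \eqref{SP} with $\la=(2C_2r)^{-1/2}$, and take the supremum over $k$.

(2) Relabel the coordinates so that $\ga_i$ is nondecreasing. Let $\la^2=(1+2/\al_0)/r$ and $\Lambda=\{k\in\Lambda_0:\sigma(k)\le2C_*\la\}$. By Lemma \ref{supp} and \eqref{spec2},
$$\mu(f^2)\le\sum_{k\in\Lambda}\hat f_k^2+\frac Q{2\la}+\frac{\EE_2(f)}{\al_0\la^2}.$$
That is, $\mu(f^2)\le r\EE_2(f)+2\sum_{k\in\Lambda}\hat f_k^2$. The set $\Lambda$ is finite, and $|k|\le\la^2$ on it. By Proposition \ref{nik}, it remains to show that $w(k)\le e^\theta\Psi(C\la)^2$ for $0\ne k\in\Lambda$.

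Put $I=I(k)$, $s=\#I$ and $k_i'=\lceil\sqrt{\theta k_i/s}\,\rceil$. By the Cauchy--Schwarz inequality,
$$\ga\cdot k'\le\sigma(k)+\Big(\theta\sum_i\ga_i^2k_i\Big)^{1/2}\le C\la.$$
The arithmetic--geometric mean inequality gives $\prod_{i\in I}\al_i\le(\theta/s)^s$. Hence
$$\prod_{i\in I}\frac{k_i}{\al_i}\le\prod_{i\in I}\frac{\theta k_i}{s\al_i^2}\le w(k')^2\le\Psi(C\la)^2,$$
and \eqref{w} completes the proof of (2).

The last assertion follows because $\Psi$ is finite everywhere exactly when $\ga_i\to\infty$.
\end{proof}

\begin{cor}
Let $j\in\{1,2\}$. The log-Sobolev inequality
$$\mu(f^2\log f^2)\le A\,\EE_j(f),\qquad f\in\mathcal FC^1,\ \mu(f^2)=1,$$
holds for some $A<\infty$ if and only if $\sup_{i\ge1}\ga_i^{-j}\log(1+1/\al_i)<\infty$.
\end{cor}

\begin{proof}
Both forms are closable. Indeed, on polynomials $\EE_1$ is the form of the symmetric operator $\sum_i\ga_i\{x_0x_i\partial_i^2+(\al_ix_0-\al_0x_i)\partial_i\}$. Now let $f_m\to0$ in $L^2(\mu)$ be an $\EE_2$-Cauchy sequence. By \eqref{comp} and the closability of the first type form with weights $\ga_i^2$, we have $V(f_m)\to0$ almost everywhere along a subsequence. Fatou's lemma then gives $\EE_2(f_m)\to0$.

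The closures are conservative Dirichlet forms, and they have a spectral gap by Proposition \ref{spec} with $g_i\equiv1$. For such forms, the log-Sobolev inequality is equivalent to the super Poincar\'e inequality with rate $\exp[A'(1+1/r)]$ for some $A'$; see \cite{Wbook} and the summary in \cite[Section 1.1]{WZ}. By Theorems \ref{T1} and \ref{T2}, this holds if and only if $\log\Psi(\la)\le A''\la^j$ for some $A''$ and all $\la\ge1$.

Since $\Psi(\ga_i)\ge1+1/\al_i$, this bound implies the stated condition. Conversely, if $\log(1+1/\al_i)\le A''\ga_i^j$ for all $i$, then
$$\log w(k)\le\sum_ik_i\log(1+1/\al_i)\le A''(\ga\cdot k)^j,$$
which gives the bound.
\end{proof}

\end{document}
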